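# Polynomial-Time Monotone Iterations for Order-Convex Equations With Application to Fixed Points of Isotone Operators

Claude

*Autonomous unpublished manuscript*

## CONTENTS

1. Introduction
2. Admissible Operators and Their Solution Curves
3. Chords and Cutting Planes
4. Complexity Theorems
5. Off-Diagonally Antitone Operators
6. Application to Fixed Points of Isotone Operators
7. Lower Bounds

References

## ABSTRACT

We consider $n$ equations $Fy=0$ on an interval $[x_0,y_0]$ with $x_0<y_0$ and $Fx_0\le 0<Fy_0$. The operator $F$ is assumed to be Lipschitz continuous, to satisfy a comparison principle, and to be order-convex, that is, convex along nonnegative directions. For differentiable $F$ the comparison principle holds when the Jacobians have nonsingular nonnegative subinverses. These problems are in general not convex.

We give a deterministic monotone iteration which uses only values of $F$ and finds an upper bound for the maximal solution with relative residual at most $\varepsilon$. Its cost is polynomial in $n$, $\log(1/\varepsilon)$ and the logarithm of a scaled Lipschitz constant. For every isotone order-convex self-map of the unit cube we obtain a point below the least fixed point with residual at most $\varepsilon$ from $O(n^5\log^3(n/\varepsilon))$ evaluations. Exponential lower bounds show that neither order-convexity nor the comparison principle can be omitted from the main theorem.

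## 1. Introduction

Ortega and Rheinboldt [15], extending work of Baluev [1], showed that Newton's method and many related processes converge monotonically under a condition weaker than convexity. It suffices that the operator be convex on segments with comparable endpoints and that its Jacobians have suitable nonnegative subinverses. Their theory gives no bound for the work needed to reach a prescribed accuracy. We prove here that order-convexity, together with a comparison principle and a strictly positive initial residual, permits a bound polynomial in the dimension and in the number of digits of the residual and of the Lipschitz constant.

The two standard tools do not supply such a bound. For the convex Bellman equations of Markov decision processes, Newton's method is policy iteration [16], which may need exponentially many steps [8], [11]. The ellipsoid method [10] handles the convex case, but a tangent plane of an order-convex function may cut off the solution.

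Our approach rests on two facts. First, the tangent planes taken in a box are all valid on every chord which joins a point below the box to a point above it. Second, the solutions of $Fy=tFy_0$ form an increasing concave curve, which has only polynomially many nearly straight pieces. We follow this curve and use its own chords, which we never compute, to justify the cuts. The first fact is close in spirit to the automatic convexity of homogeneous, directionally convex functions found by Kirchheim and Kristensen [12].

The closest earlier complexity results concern polynomial systems with nonnegative coefficients. Newton's method for these has been analyzed in [4], [7], [17], and Etessami, Stewart and Yannakakis [6] gave polynomial algorithms for probabilistic systems with maxima or with minima. These arguments use the algebraic form of the equations. Gawlitza and Seidl [9] treat maxima of isotone order-concave operators by a strategy iteration which has an exponential bound and passes its subproblems to convex optimization.

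For arbitrary isotone maps of a grid, some fixed point can be found in quasipolynomial time [18]. However, polynomially many evaluations do not suffice [2], and finding the least fixed point is NP-hard [5]. We know of no earlier polynomial bound for general order-convex operators, even isotone ones.

Our results control the residual and the side of the solution on which the approximation lies. They control the error as well when a strict inequality holds at the other end of the interval. Some such condition is to be expected, since approximating the least fixed point itself is PosSLP-hard already for polynomial systems [7]. The degrees of our bounds are high, and we make no claim of practical efficiency.

Section 2 introduces the class of operators and their solution curves, and Section 3 develops the cutting-plane procedure. The main theorem is proved in Section 4. Section 5 gives a shorter process for operators with the sign pattern of an M-matrix, which Section 6 applies to fixed points. The lower bounds are in Section 7.

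## 2. Admissible Operators and Their Solution Curves

Inequalities between vectors or matrices, including strict ones, hold in every component. The symbols $|x|$, $x\vee y$, $x\wedge y$ denote the componentwise absolute value, maximum and minimum. We write $e=(1,\dots,1)^T$, $e^i$ for the unit vectors, $[x,y]=\{z: x\le z\le y\}$, and $\|\cdot\|$ for the maximum norm. The components of $F$ are $f_1,\dots,f_n$.

Points $x,y$ are *comparable* if $x\le y$ or $y\le x$. As in [15], $F$ is *order-convex* if
$$F(\lambda x+(1-\lambda)y)\le \lambda Fx+(1-\lambda)Fy$$
for comparable $x,y$ and $0\le\lambda\le1$, and $B$ is a *subinverse* of $A$ if $AB\le I$ and $BA\le I$. If an order-convex $F$ is differentiable at $y$, then
$$Fx\ge Fy+F'(y)(x-y)\quad\text{for all $x$ comparable with $y$.}\tag{2.1}$$

Order-convexity imposes no shape across the order. For any $\varphi\in C^2([0,e])$ and large $K$, the function $\varphi(x)+Ke^Tx+K(e^Tx)^2$ is isotone and order-convex. On each hyperplane $e^Tx=\text{const}$ it differs from $\varphi$ by a constant.

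**Definition 2.1:** An operator $F:[0,e]\to R^n$ is *admissible with constant $L$* if

(a) $\|Fx-Fy\|\le L\|x-y\|$ for all $x,y$, and $F0\le0$, $Fe=e$;

(b) $F$ is order-convex;

(c) for each $0<t\le1$ the equation $Fy=te$ has a solution, and $Fx\le te\le Fz$ implies $x\le z$.

We call (c) the comparison principle. Its second half is a weak form of the requirement that $F$ be of monotone kind [3]. Two sufficient conditions follow. The first is proved by the monotone Newton argument of [1], [15].

**Lemma 2.1:** Let $F$ be differentiable and order-convex on $[0,e]$, with $\|F'\|\le L$, $F0\le0$ and $Fe=e$. Suppose $F'(y)$ has a nonsingular nonnegative subinverse whenever $Fy>0$. Then $F$ is admissible.

**Proof:** Only (c) needs proof. Let $Fy>0$, $A=F'(y)$, and let $B$ be the subinverse. By (2.1) with $x=0$ we have $Ay>0$. The matrix $H=I-BA$ is nonnegative and $y-Hy=BAy>0$. Hence $y>0$, the spectral radius of $H$ is less than one, and $A^{-1}=(I-H)^{-1}B\ge0$.

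Now let $Fz\ge te$ and set $z^+=z-F'(z)^{-1}(Fz-te)\le z$. By (2.1), every $x\le z$ with $Fx\le te$ satisfies $x\le z^+$. In particular $z^+\ge0$, and (2.1) also gives $Fz^+\ge te$. The Newton iterates from $z$ therefore decrease to a limit $y'\le z$. Since $\|Fz-te\|\le L\|z-z^+\|$ at every step, $Fy'=te$.

The iterates from $e$ give in the same way a solution $y$ which lies above every $x$ with $Fx\le te$. Thus $y\ge y'$, and $0=Fy-Fy'\ge F'(y')(y-y')$ gives $y\le y'$. Hence $x\le y=y'\le z$. ∎

We call $F$ *off-diagonally antitone* if $f_j$ is nonincreasing in $x_i$ for all $i\ne j$. The next proof uses a classical argument for concave operators [13].

**Lemma 2.2:** An off-diagonally antitone operator which satisfies (a) and (b) is admissible.

**Proof:** The map $x\mapsto x-(Fx-te)/L$ is continuous and isotone and takes $[0,e]$ into itself. So it has a fixed point.

Suppose $Fx\le te\le Fz$ but $x\not\le z$. There are $0\le\lambda<1$ and $j$ with $\lambda x\le z$ and $\lambda x_j=z_j$. Then $t\le f_j(z)\le f_j(\lambda x)\le\lambda t$, which is impossible. ∎

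For admissible $F$ the solution of $Fy=te$ is unique. We denote it by $y(t)$ and put
$$y[s,t]=\frac{y(t)-y(s)}{t-s}.$$

**Lemma 2.3:** Let $F$ be admissible. Each component of $y(t)$ is concave, and
$$e/L\le y[s,t]\le e/t,\qquad 0<s<t\le1.\tag{2.2}$$
For $r\ge0$,
$$Fx\le(t+r)e\quad\text{implies}\quad x\le y(t)+\frac r{t+r}\,e.\tag{2.3}$$
The limit $y^*=\lim_{t\downarrow0}y(t)$ solves $Fy=0$ and is the greatest point with $Fy\le0$. If $F0\le-\sigma e$ with $\sigma>0$, then $y(t)-y^*\le(t/\sigma)e$.

**Proof:** By (c), $y(s)\le y(t)$ for $s<t$. Hence
$$F(\lambda y(s)+(1-\lambda)y(t))\le(\lambda s+(1-\lambda)t)e,$$
and (c) gives concavity.

If $Fx\le(t+r)e$ and $\lambda=t/(t+r)$, then $F(\lambda x)\le te$, so $\lambda x\le y(t)$. This proves (2.3) and the upper bound in (2.2). Taking $x=e$ shows also that $y(t)\ge te>0$.

The point $z=0\vee(y(t)-(t-s)e/L)$ satisfies $Fz\ge se$. Therefore $z\ge y(s)>0$, and the lower bound in (2.2) follows.

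The properties of $y^*$ follow from continuity and (c). Finally, if $F0\le-\sigma e$, then $F\le0$ at $\sigma y(t)/(\sigma+t)$, so this point lies below $y^*$. ∎

Through Section 5 we fix an admissible $F$ and rational numbers $0<\varepsilon\le\frac12$ and $0<\delta<1$. Let $\kappa=2^\ell$ be the least power of two with
$$\kappa\ge\max\{64,\ n,\ L,\ 1/\varepsilon,\ 1/\delta\}.\tag{2.4}$$
On $[\varepsilon,1]$ all quotients $y[s,t]$ lie between $e/\kappa$ and $\kappa e$. Moreover, (c), (2.2) and (2.3) show that, for $0\le\rho<\varepsilon\le t\le1$,
$$\|Fz-te\|\le\rho\quad\text{implies}\quad\|z-y(t)\|\le\kappa\rho.\tag{2.5}$$

**Lemma 2.4:** There is a set $T\subset[\varepsilon,1)$ of at most $M=24n\ell$ points, with $\varepsilon\in T$, which has the following property. If $[a_0,b_0]\subset[\varepsilon,1]$ has no point of $T$ in its interior, then there is a vector $u$ such that
$$e/\kappa\le u\le y[a,b]\le\tfrac{17}{16}u,\qquad a_0\le a<b\le b_0.\tag{2.6}$$

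**Proof:** On $[\varepsilon,1)$ the right derivative $y_i'$ is nonincreasing with values in $[1/\kappa,\kappa]$. Thus
$$k_i(t)=\lfloor\log_{17/16}(\kappa y_i'(t))\rfloor$$
is nonincreasing with integer values between $0$ and $23\ell$. Let $T$ consist of $\varepsilon$ and the discontinuities of $k_1,\dots,k_n$. On $(a_0,b_0)$ each $k_i$ is constant, and we take $u_i=(17/16)^{k_i}/\kappa$. ∎

The set $T$ is used only in the analysis.

## 3. Chords and Cutting Planes

We assume that $L$ is given and that $F$ can be evaluated exactly. A process has *polynomial cost* if three quantities are polynomially bounded: the number of evaluations, the number of arithmetic operations and comparisons, and the binary length of the points at which $F$ is evaluated.

Values of $F$ will enter only through comparisons and through difference quotients which are then rounded. Consequently, if $F$ takes rational values at rational points and can be evaluated in polynomial time, our processes run in polynomial time on a Turing machine.

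In this section $\beta\le\frac12$ is a power of two. We first obtain approximate tangent planes from function values. For convex functions, a randomized construction of this type is given in [14].

**Lemma 3.1:** Let $f$ be a component of $F$ and $z\in[0,e]$. From $O(n\log(n/\beta))$ values of $f$ one can find a rational vector $a$ with $\|a\|_1\le2\kappa$ such that
$$f(x)\ge f(z)+a^T(x-z)-\kappa\beta\quad\text{for all $x\in[0,e]$ comparable with $z$.}\tag{3.1}$$
If $f$ is nonincreasing in $x_i$, then $a_i\le0$.

**Proof:** Let $N$ be the least power of two with $N\ge10n/\beta$. Start with a cube of radius $\beta/16$ in $[0,e]$ which contains $z$. We shrink it once for each $i=1,\dots,n$.

Let the current cube have center $c$ and radius $r$. Put $h=r/(2N)$ and $c^k=c+(k-N/2)he^i$ for $0\le k\le N+1$. Since $f$ is convex in $x_i$, the quotients $d_k=(f(c^{k+1})-f(c^k))/h$ satisfy
$$-\kappa\le d_0\le\dots\le d_N\le\kappa.$$
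Bisect the index range repeatedly, keeping a half on which the increase of $d_k$ is smaller. After $\log_2N$ bisections we have an index $k$ with $d_k-d_{k-1}\le2\kappa/N$.

The new cube has center $c^k$ and radius $h/N$. If $x$ lies in it, then $x$ and $x\pm he^i$ lie in the old cube. The backward and forward quotients at $x$ differ from $d_{k-1}$ and $d_k$ by at most $2\kappa/N$. By convexity, $|\partial_if(x)-d_k|\le4\kappa/N$ wherever this derivative exists. Let $a_i$ be $d_k$ rounded toward zero to a multiple of $\kappa/N$.

By Rademacher's theorem, $f$ has a gradient $g$ at some point $z'$ of the last cube. We have
$$\|g\|_1\le\kappa,\qquad \|g-a\|_1\le5n\kappa/N\le\kappa\beta/2,\qquad \|z'-z\|\le\beta/8.$$
For $x\ge z$ put $x'=x\vee z'$, and for $x\le z$ put $x'=x\wedge z'$. Then $\|x'-x\|\le\beta/8$, and $f(x')\ge f(z')+g^T(x'-z')$ by (2.1). Replacing $x',z'$ by $x,z$ costs at most $\kappa\beta/2$, and so does replacing $g$ by $a$. ∎

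We use the central-cut ellipsoid method with rounding in the following form [10, Theorem 3.2.1 and its proof]. The method proposes $K=O(n^2\log(n/\beta))$ points $z^k$, whose coordinates have binary length $O(K)$. Each is answered by a nonzero rational vector $c^k$. Whatever the answers, the set
$$\{x\in[0,e]: (c^k)^T(x-z^k)\le0\ \text{ for all }k\}$$
has volume less than $\beta^n$. The work is polynomial in $K$ and the lengths of the answers.

**Definition 3.1:** Let $Q\subset[0,e]$ be an interval with all sides at least $2\beta$, and let $\tau$ be a number. The *box procedure* for $(Q,\tau)$ runs the ellipsoid method once for each $i=1,\dots,n$. In run $i$ a proposed point $z$ is answered as follows.

(i) If $z\notin Q$, answer with the outer normal of a violated face.

(ii) If $z\in Q$ and $Fz\le(\tau+4\kappa\beta)e$, *record* $z$ and answer $-e^i$.

(iii) Otherwise choose $j$ with $f_j(z)>\tau+4\kappa\beta$, and answer with the vector $a$ of Lemma 3.1 for $f_j$ and $z$. If $a=0$, end the run.

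The *output* $w$ is the componentwise maximum of all recorded points, if there are any. The *cut polyhedron* $P$ consists of those $x$ for which
$$a^T(x-z)\le-3\kappa\beta\tag{3.2}$$
holds for every pair $(a,z)$ arising in (iii).

The procedure uses $O(n^4\log^2(n/\beta))$ evaluations. Its cost is polynomial in $n$, $\ell$, $\log(1/\beta)$ and the length of its data.

We call $m=\lambda p+(1-\lambda)q$, $0\le\lambda\le1$, a *chord point* for $(Q,\tau)$ if
$$Q\subset[p,q]\subset[0,e],\qquad \lambda Fp+(1-\lambda)Fq\le\tau e.$$
The next lemma is the basis of all that follows. Note that $m$ need not be comparable with the points at which cuts are made.

**Lemma 3.2:** Every chord point belongs to $P$. If $g\in P\cap Q$, then the output exists and $w\ge g-\beta e$. If $\varepsilon\le\tau\le1$ and $Q$ contains a chord point $m$, then
$$m-\beta e\le w\le y(\tau)+4\kappa^2\beta e.\tag{3.3}$$

**Proof:** Let $(a,z)$ and $j$ arise in (iii). Since $p\le z\le q$, inequality (3.1) holds at both $p$ and $q$. The convex combination of these two inequalities gives
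$$\tau\ge f_j(z)+a^T(m-z)-\kappa\beta>\tau+3\kappa\beta+a^T(m-z).$$
Thus $m\in P$.

Let $g\in P\cap Q$. Then $a=0$ never occurs. There is a cube $C\subset Q$ of side $\beta$ with a vertex at $g$. By (3.2) and $\|a\|_1\le2\kappa$, no answer of type (i) or (iii) removes a point of $C$. Since $C$ has volume $\beta^n$, some answer of type (ii) in run $i$ removes a point $x\in C$. The point $z$ recorded there satisfies $z_i>x_i\ge g_i-\beta$. Hence $w\ge g-\beta e$.

Finally, (2.3) shows that every recorded point is at most $y(\tau)+4\kappa^2\beta e$. ∎

## 4. Complexity Theorems

We can now state the principal result.

**Theorem 4.1:** Let $F$ be admissible with constant $L$, and let $0<\varepsilon\le\frac12$ and $0<\delta<1$ be rational. There is a deterministic process which uses only values of $F$ and produces points $e=z_0\ge z_1\ge\dots\ge z_K\ge y^*$ such that
$$\varepsilon e\le Fz_K\le(\varepsilon+\delta)e,\qquad y(\varepsilon)\le z_K\le y(\varepsilon)+\delta e.\tag{4.1}$$
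Its cost is polynomial in $n$, $\log L$, $\log(1/\varepsilon)$ and $\log(1/\delta)$.

We first describe the process. With $M=24n\ell$, set
$$s_*=\kappa^{-5M-6},\qquad\rho=\kappa^{-7}s_*,\qquad\beta=\kappa^{-6}\rho.$$
The process keeps a pair $(t,z)$ with
$$\varepsilon<t\le1,\qquad\|Fz-te\|\le\rho,\tag{4.2}$$
starting from $(1,e)$. For $s\ge s_*$, a *trial of length $s$* fails at once if $t-2s<\varepsilon$. Otherwise it has three parts.

*Direction.* Put $h=\kappa^{-3}s$. Apply the box procedure at level $t-h$ to
$$Q=\Big[z-\frac s{2\kappa}e,\ z-\kappa\rho e\Big].$$
With its output $w$, set $v=(z-w)/h$.

*Correction.* Put $\tau=t-s$, $w^0=z-sv$ and $r_j=2^{-j-1}s$. For $j=0,1,\dots$, as long as $r_j>\kappa^{-2}\rho$, let $w^{j+1}$ be the output of the box procedure at level $\tau$ for
$$Q_j=[w^j-\tfrac12r_jv,\ w^j+\tfrac12r_jv].$$

*Test.* If the last point $w^J$ satisfies $\|Fw^J-\tau e\|\le\rho$, the trial *succeeds* and $(t,z)$ is replaced by $(\tau,w^J)$.

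The trial fails, leaving $(t,z)$ unchanged, if the test fails, if a box violates the requirements of Definition 3.1, or if an output does not exist. Thus (4.2) is always preserved.

**Lemma 4.1:** If $t-2s\ge\varepsilon$ and the open interval $(t-2s,\ t-\kappa^{-4}s)$ contains no point of $T$, then the trial of length $s$ succeeds.

Points of $T$ just below $t$ are permitted. This is what allows the process to pass corners of the curve.

**Proof:** Let $u$ satisfy (2.6) on $[t-2s,\ t-\kappa^{-4}s]$, so that $e/\kappa\le u\le\kappa e$. By (2.5),
$$\|z-y(t)\|\le\kappa\rho\le\kappa^{-6}s.\tag{4.3}$$

Since $y(t-s)\le y(t)-(s/\kappa)e$, it follows that $Q\subset[y(t-s),y(t)]$. The sides of $Q$ exceed $2\beta$. The point $m=y(t)-h\,y[t-s,t]$ is therefore a chord point for $(Q,t-h)$. It lies in $Q$, by (4.3) and
$$\kappa^{-4}se\le y(t)-m\le\kappa^{-2}se.$$
We have $(\kappa\rho+4\kappa^2\beta)/h\le\kappa^{-2}$, so (3.3) and (4.3) give
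$$y[t-h,t]-u/\kappa\le v\le y[t-s,t]+u/\kappa.$$
Monotonicity and concavity of the curve give
$$(1-\tfrac1\kappa)u\le(1-\tfrac1\kappa)\,y[t-h,t-\tfrac h\kappa]\le y[t-h,t]\le y[t-s,t]\le y[t-s,t-\tfrac h\kappa]\le\tfrac{17}{16}u.$$
As $\kappa\ge64$, we conclude that
$$v\ \text{ and }\ y[t-s,t]\ \text{ both lie in }\ [\tfrac{62}{64}u,\ \tfrac{69}{64}u].\tag{4.4}$$

We now show by induction that
$$|w^j-y(\tau)|\le\tfrac14r_ju.\tag{4.5}$$
Since $w^0-y(\tau)=z-y(t)+s(y[t-s,t]-v)$, relations (4.3) and (4.4) give $|w^0-y(\tau)|\le su/8$. This is (4.5) for $j=0$.

Assume (4.5) with $r=r_j>\kappa^{-2}\rho=\kappa^4\beta$. The half-widths of $Q_j$ lie between $\frac7{16}ru$ and $\frac9{16}ru$. Hence its sides exceed $2\beta$, and by (2.6)
$$Q_j\subset[y(\tau)-ru,\ y(\tau)+ru]\subset[y(\tau-r),\ y(\tau+r)].$$
So $m=\frac12(y(\tau-r)+y(\tau+r))$ is a chord point for $(Q_j,\tau)$. Moreover,
$$0\le y(\tau)-m=\tfrac r2\big(y[\tau-r,\tau]-y[\tau,\tau+r]\big)\le\tfrac1{32}ru.$$
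Thus $|m-w^j|\le\frac9{32}ru$, and $m\in Q_j$. Since $4\kappa^2\beta e\le4\kappa^{-2}re\le\frac1{16}ru$, inequality (3.3) yields
$$|w^{j+1}-y(\tau)|\le\tfrac3{32}ru\le\tfrac14r_{j+1}u.$$
This proves (4.5).

At the end $r_J\le\kappa^{-2}\rho$, and therefore $\|Fw^J-\tau e\|\le\kappa^2r_J\le\rho$. ∎

A *sweep* makes two trials of each of the lengths $\frac12,\frac14,\dots,s_*$, in this order. The whole process consists of $2M$ sweeps, and the $z_k$ are the successive values of $z$.

**Proof of Theorem 4.1:** Consider two consecutive sweeps. Let $b$ be the largest point of $T$ which is less than $t$ at their start. It exists because $\varepsilon\in T$.

In the first sweep, $t-b<4s$ before the trials of length $s$ and $t-b<2s$ after them. Indeed, the former holds for $s=\frac12$, and by Lemma 4.1 a trial succeeds whenever $t-b\ge2s$. Hence $t-b<2s_*$ after the first sweep.

Suppose that at this moment $t-\varepsilon\ge2\kappa^{-5}$. We claim that some trial of length at least $2s_*$ succeeds in the second sweep. If not, $t$ keeps its present value during the trials of lengths $s_k=\kappa^{-5k}$, $k=1,\dots,M+1$. The intervals $(t-2s_k,\ t-\kappa^{-4}s_k)$ are disjoint and lie above $\varepsilon$. One of them misses $T$, contrary to Lemma 4.1. This proves the claim, and so $t<b$ after the second sweep.

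Thus each pair of sweeps either reduces the number of points of $T$ below $t$, or ends with $t-\varepsilon<2\kappa^{-5}$. That number is at most $M$ and never reaches zero. So $t-\varepsilon<2\kappa^{-5}$ at the end, and
$$Fz_K\le(\varepsilon+3\kappa^{-5})e.$$
After any success $t\ge\varepsilon+s_*$, and hence $Fz_k\ge\varepsilon e$ for all $k$. Now (4.1) and $z_k\ge y^*$ follow from (c), (2.3) and (2.4).

A success of length $s$ lowers $y(t)$ by at least $(s/\kappa)e>2\kappa\rho e$. By (2.5) the $z_k$ therefore decrease.

There are $O(M^2\ell)$ trials, each with $O(M\ell)$ calls of the box procedure, and $\log(1/\beta)=O(n\ell^2)$. Every coordinate of an output is a coordinate of a point proposed by the ellipsoid method, so binary lengths do not accumulate. The cost is therefore polynomial. ∎

In the setting of [15] the theorem reads as follows.

**Corollary 4.1:** Let $F$ be differentiable and order-convex on $[x_0,y_0]$, where $x_0<y_0$ and $Fx_0\le0<Fy_0$. Suppose $F'(y)$ has a nonsingular nonnegative subinverse whenever $Fy>0$. Put $D=\operatorname{diag}(y_0-x_0)$ and $R=\operatorname{diag}(Fy_0)$, and assume $\|R^{-1}F'(y)D\|\le L$ on $[x_0,y_0]$. Then $Fy=0$ has a maximal solution $y^*$ in this interval, and one can find $z$ with
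$$z\ge y^*,\qquad0<Fz\le\varepsilon Fy_0$$
at a cost polynomial in $n$, $\log L$, $\log(1/\varepsilon)$ and the length of the data.

If in addition $Fx_0\le-\sigma Fy_0$ for a given $0<\sigma\le1$, one can find an enclosure
$$z-\delta(y_0-x_0)\le y^*\le z$$
with the same bound, $\varepsilon$ being replaced by $\sigma\delta$.

**Proof:** The operator $x\mapsto R^{-1}F(x_0+Dx)$ satisfies Lemma 2.1, since a subinverse $B$ transforms into $D^{-1}BR$. For the first assertion apply Theorem 4.1 with parameters $\varepsilon/2,\ \varepsilon/2$. For the second use $\sigma\delta/2,\ \delta/2$ and the last statement of Lemma 2.3. ∎

When $x_0<y_0$ and $Fy_0>0$, this covers the hypotheses of both the Newton theorem and the Newton-Gauss-Seidel theorem of [15] (Corollary 4.4 and Theorem 5.1 there). It requires no sign pattern or isotonicity of $F'$, no modulus of continuity for $F'$, and no bound for its inverse.

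## 5. Off-Diagonally Antitone Operators

For off-diagonally antitone operators the cut polyhedron shows in which coordinate a box was too short. This leads to a simpler process.

**Theorem 5.1:** Let $F$ be off-diagonally antitone and satisfy (a) and (b) of Definition 2.1. Let $\varepsilon,\delta,\ell$ be as in (2.4). Then a point $z$ with $y(\varepsilon)\le z\le y(\varepsilon)+\delta e$ can be found at polynomial cost with $O(n^5\ell^3)$ evaluations of $F$.

**Proof:** By Lemma 2.2, $F$ is admissible. Put $p=y(\varepsilon)$ and $\beta=\kappa^{-5}$. We maintain a point $z\le e$, a vector $d$ and a number $t$ with
$$Fz\le te,\qquad0<d\le z-p.\tag{5.1}$$
By (2.2) we may start with $z=e$, $d=e/(2\kappa)$ and $t=1$.

In each round apply the box procedure to $Q=[z-d,z]$ at level $\tau=(t+\varepsilon)/2$. The point $m=(p+z)/2$ is a chord point. So $m\in P$, whether or not $m\in Q$.

Each vector $a$ in (3.2) has at most one positive component. Hence $P$ is closed under $\vee$, and $P\cap[0,z]$ has a greatest element $g\ge m$. We find $g$ by maximizing $e^Tx$, which is a linear program. There are two cases.

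*Case 1: $g\not\ge z-d$.* Replace $d$ by $d\vee2(z-g)$. At least one component of $d$ is more than doubled. Condition (5.1) persists because $2(z-g)\le2(z-m)=z-p$.

*Case 2: $g\ge z-d$.* By Lemma 3.2, $w\ge g-\beta e$. For each $j$ some recorded point $x\le w$ has $x_j=w_j$, and so
$$f_j(w)\le f_j(x)\le\tau+4\kappa\beta.$$
Replace $z,d,t$ by
$$z'=z\wedge(w+\beta e),\qquad d'=d/2,\qquad t'=\tau+5\kappa\beta.$$
Since $\|z'-w\|\le\beta$, we have $Fz'\le t'e$. Since $z'\ge g\ge m$, we have $z'-p\ge(z-p)/2\ge d'$. Again (5.1) persists.

Stop when Case 2 has occurred $3\ell$ times. Throughout, $d\ge\frac12\kappa^{-4}e\ge2\beta e$, so the boxes satisfy Definition 3.1. At the end
$$t-\varepsilon\le\kappa^{-3}+10\kappa\beta\le\kappa^{-2},$$
and (2.3) gives $p\le z\le p+e/\kappa\le p+\delta e$.

The sum $\sum_i\log_2d_i$ starts at $-n(\ell+1)$ and is never positive. It falls by $n$ in Case 2 and rises by at least one in Case 1. Hence Case 1 occurs at most $n(4\ell+1)$ times. There are thus $O(n\ell)$ rounds with $O(n^4\ell^2)$ evaluations each.

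The vectors $z$ and the inequalities (3.2) have uniformly bounded polynomial length. The same is therefore true of $g$ and $d$, and the linear programs are solvable in polynomial time [10]. ∎

## 6. Application to Fixed Points of Isotone Operators

By Tarski's theorem, an isotone map $G:[0,e]\to[0,e]$ has a least fixed point $x^*$, and $x^*\le q$ whenever $Gq\le q$. The next result assumes neither continuity nor a contraction property.

**Theorem 6.1:** Let $G:[0,e]\to[0,e]$ be isotone and order-convex, and let $0<\varepsilon\le\frac12$ be rational. At polynomial cost, with $O(n^5\log^3(n/\varepsilon))$ evaluations of $G$, one can find $x$ such that
$$0\le x\le x^*,\qquad0\le Gx-x\le\varepsilon e.\tag{6.1}$$
If $Gq\le q-\sigma e$ for some $q\in[0,e]$ and $\sigma>0$, then also $\|x-x^*\|\le\varepsilon/\sigma$.

**Proof:** Put $\alpha=\varepsilon/5$. On $[0,(1-\alpha)e]$ the map $G$ has Lipschitz constant $1/\alpha$. Indeed, if $r=\|x'-x\|\le\alpha$, then
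$$Gx'\le G(x+re)\le Gx+\frac r\alpha\big(G(x+\alpha e)-Gx\big)\le Gx+\frac r\alpha e,$$
and for $r>\alpha$ the bound is trivial.

For $y\in[0,e]$ define
$$\chi(y)=(1-\alpha)e-2y,\qquad\Phi y=(1-\alpha)\,G(\chi(y)\vee0)-\chi(y).$$
The map $x\mapsto x\vee0$ is isotone and convex. So $\Phi$ is order-convex and off-diagonally antitone. Also $\Phi0\le0$ and $e\le\Phi e\le2e$. Hence $F=\operatorname{diag}(\Phi e)^{-1}\Phi$ satisfies the hypotheses of Theorem 5.1 with $L=2+2/\alpha$.

Apply that theorem with parameters $\alpha$ and $\alpha/L$. It gives $z\ge y^*$ with $\|Fz-\alpha e\|\le\alpha$. For $x=\chi(z)\vee0$ this yields
$$0\le(1-\alpha)Gx-\chi(z)\le4\alpha e.$$
Since $Gx\ge0$, the same inequalities hold with $x$ in place of $\chi(z)$. Adding $\alpha Gx$ gives $0\le Gx-x\le\varepsilon e$.

The point $y=\frac12(1-\alpha)(e-x^*)$ has $\chi(y)=(1-\alpha)x^*$, and hence $\Phi y\le0$. So $y\le y^*\le z$, which gives $x\le x^*$.

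Finally, suppose $Gq\le q-\sigma e$. Then $x\le x^*\le q$. By order-convexity the point $q'=x+\frac\varepsilon{\sigma+\varepsilon}(q-x)$ satisfies $Gq'\le q'$. Hence $x^*\le q'\le x+(\varepsilon/\sigma)e$. ∎

The substitution $x\mapsto e-x$ gives the corresponding result for the greatest fixed point of an isotone order-concave map.

**Corollary 6.1:** Let each component of $G$ be given by a formula built from the variables and nonnegative rational constants by sums, products, maxima and the operations $\xi\mapsto\max(\xi-c,0)$ with rational $c$. If $Ge\le e$, then a point satisfying (6.1) can be computed in time polynomial in the length of the formulas and $\log(1/\varepsilon)$.

**Proof:** Each operation preserves the property of being nonnegative, nondecreasing and convex along a segment with nonnegative direction. Formulas can be evaluated exactly in polynomial time, and $\varepsilon$ may be rounded down to a power of two. ∎

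Without products these problems are linear programs. Without subtractions they become convex in logarithmic variables. The corollary permits both at once. For example, $\max(x_1x_2-c,0)$ with $0<c<1$ is not convex, and its logarithm is not convex in $\log x_1,\log x_2$.

## 7. Lower Bounds

We end by showing that conditions (b) and (c) are both needed in Theorem 4.1. Consider deterministic processes which know $F$ only through its values and must return a point $z$ with
$$\varepsilon e\le Fz\le(\varepsilon+\delta)e.\tag{7.1}$$

**Theorem 7.1:** Let $n=2$, $N\ge2$, $L=1+48N^2$, $\varepsilon=\frac12$ and $\delta=1/(2N)$. A process which achieves (7.1) for all $F$ satisfying (a) and (c) needs at least $N-1$ evaluations for some such $F$.

**Proof:** We hide a monotone path, an idea also used in [5]. Let $\varphi$ be piecewise linear on $[0,1]$ with nodes $j/(2N)$ and $\varphi(0)=\varphi(1)=0$. Choose its other nodal values independently and uniformly in $[0,1/(4N)]$. Then $\varphi$ has Lipschitz constant $\frac12$. With $\mu=(x_1+x_2)/2$ and $\xi=(x_1-x_2)/2$, put
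$$\psi=\min\{2,\ 32N^2|\xi-\varphi(\mu)|\},\qquad Fx=(\mu+\psi,\ \mu-\psi).$$
Condition (a) holds, and $y(t)=(t+\varphi(t),\ t-\varphi(t))$ solves $Fy=te$. If $Fx\le te$, then $\psi\le t-\mu\le1$. Hence $|\xi-\varphi(t)|\le t-\mu$, that is, $x\le y(t)$. In the same way $Fx\ge te$ implies $x\ge y(t)$. So (c) holds.

Suppose $N-2$ evaluations always suffice, and count the returned point as one further point. Put $I_k=[k/(2N),\ 1-k/(2N)]$. Run the process for at most $N-1$ points, answering the $k$th with $\psi=2$ if its $\mu$ lies in $I_k$, and truthfully otherwise.

The $k$th point then depends only on nodal values outside $I_k$. If its $\mu$ lies in $I_k$, the conditional density of $\varphi(\mu)$ is at most $8N$. So its true $\psi$ is less than $2$ with probability at most $1/N$.

Hence, for some $\varphi$, this happens at none of the points, and all answers were true. But (7.1) requires $\psi<2$ and $\mu\in I_{N-1}$, and $I_{N-1}$ is contained in every $I_k$ used. This is a contradiction. ∎

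**Theorem 7.2:** Let $n$ be even, $L=3$, $\varepsilon=\frac14$ and $\delta=1/(256n^2)$. Consider all $F$ which satisfy (a) and (b) and for which $Fy=\varepsilon e$ is solvable. A process which achieves (7.1) for all of them needs at least $\binom n{n/2}-1$ evaluations for some such $F$.

**Proof:** Put $c=1/(32n^2)$ and $\mu=e^Tx/n$. Let $p$ have $n/2$ components equal to $\frac14$ and the others equal to $\frac34$. Define
$$b_p(x)=\tfrac c4\max\{0,\ 1-16\|x-p\|_2^2\}^2,$$
$$f_i(x)=\mu^2\quad(i<n),\qquad f_n(x)=\mu^2+c\mu(1-\mu)-b_p(x).$$
Condition (a) holds, and $Fp=e/4$.

The function $b_p$ has a Lipschitz gradient. Along a direction $h\ge0$ its second derivative is at most $32c\|h\|_2^2=\|h\|_2^2/n^2$. The second derivative of $(1-c)\mu^2$ is $2(1-c)(e^Th)^2/n^2$, which is at least as large. So $F$ is order-convex.

If $z$ satisfies (7.1), then $\frac12\le\mu\le\frac34$, so $c\mu(1-\mu)>\delta$. Since $f_n(z)-f_1(z)\le\delta$, we must have $b_p(z)>0$.

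The $\binom n{n/2}$ functions $b_p$ have disjoint supports. Answer all evaluations as if $b_p=0$. After at most $\binom n{n/2}-2$ of them, some support contains neither an evaluated point nor the returned point. The process fails for the corresponding $F$. ∎
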